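# Finite Uniform Algebras

Claude

*Autonomous unpublished manuscript*

## Finite Validity in Simply Typed λProlog is Π⁰₂-complete

**Contents.** 1 Preface · 2 The Language and its Finite Models · 3 Certificates · 4 Incompleteness · 5 Some other fragments · A Appendix

**Abstract.** Amato, DeMarco and Lipton proved resolution for simply typed λProlog complete for uniform algebras. We determine what happens when only finite algebras are admitted. The closed program-goal pairs true in all finite uniform algebras form a $\Pi^0_2$-complete set, one level above Trakhtenbrot's bound for first-order logic. The lower bound holds for the program $\forall x.\,\mathsf{eq}\,x\,x$, with goals consisting of one fourth-order equation over a fixed first-order signature. It also holds for second-order pattern programs with binder constants. Thus neither finite validity nor the existence of a finite countermodel is semi-decidable, and no function computable from the halting problem bounds the size of a least finite countermodel. For Horn programs with predicates on individuals and no predicate variables, we find exactly the orders at which the jump from $\Pi^0_1$ to $\Pi^0_2$ occurs.

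## 1 Preface

The logic of λProlog is that of higher-order hereditarily Harrop formulas (HOHH) [12]. Amato, DeMarco and Lipton [1] interpret it in *uniform algebras*, whose carriers may be arbitrary sets, and prove resolution complete by means of an infinite term model. Since the carriers are arbitrary, one may ask how much of this theorem survives when they are required to be finite.

Completeness itself does not survive, for the familiar reason found by Trakhtenbrot [18]: finite validity in first-order logic is $\Pi^0_1$-complete. In first-order logic, however, something is gained in exchange. If a finite countermodel exists, exhaustive search finds it. The same holds for classical type theory with equality and descriptions, whose finite general models have full function spaces [2, Theorem 5404].

We show that λProlog loses this as well. Finite validity is $\Pi^0_2$-complete (Corollary 4.3), so it has neither a complete proof procedure nor a complete refutation procedure. One equation with a fourth-order unknown suffices. So do programs with second-order variables and binder constants in Miller's pattern fragment [11], where unification is decidable (Theorem 5.2).

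For Horn programs in the sense of Section 2.1, Theorem 5.3 gives the following classification. Every entry is a completeness result, and individuals have order 1.

| Bound on the order of variables | 1 | 2 or 3 | 4 or more |
|---|---|---|---|
| First-order function symbols only | $\Pi^0_1$ | $\Pi^0_1$ | $\Pi^0_2$ |
| Higher-order function constants allowed | $\Pi^0_1$ | $\Pi^0_2$ | $\Pi^0_2$ |

**Finite models of the λ-calculus.** Statman [17] proved that finite models separate distinct $\beta\eta$-normal forms, which settles equations without unknowns. The closest result to ours is Loader's theorem [9] that λ-definability in a given finite type hierarchy is undecidable. Equivalently, emptiness is undecidable for Salvati's recognizable sets of λ-terms [15]. These problems concern one given model and lie at the first level of the arithmetical hierarchy. We know of no earlier determination of the degree of solvability in *all* finite models. Our result also gives the degree of equation solving in the profinite λ-calculus of van Gool, Melliès and Moreau [7] (Corollary 4.5).

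Several ingredients of the construction are borrowed. Correspondence problems were coded as unification problems by Huet [8], and shift equations were used by Goldfarb [6]. Bound variables serve as addresses of positions in the work of Loader [9] and Urzyczyn [19]. Equations restricting the shape of a solution appear in the undecidability proofs for $\beta$-matching by Loader [10] and Dudenhefner [4]. Moreau and Nguyễn [14, Example 2.4] recognize affine terms by evaluating each binder at two arguments. The new step is a system of equations that describes computations and has exactly the same closed solutions in one fixed finite algebra as it has syntactically (Theorem 3.4).

From [1] we use only definitions.

## 2 The Language and its Finite Models

### 2.1 Programs and Goals

We work in the calculus UCTT of [1]. Its base types are the type $\iota$ of individuals and finitely many *logical* types, among them those of programs, goals and rigid atoms. We admit no further base types. Terms are taken up to $\beta\eta$-conversion. Throughout, a *pair* $(P,G)$ is a finite closed program and a closed goal, both of level 0.

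An *individual type* is one built from $\iota$ alone. Its order is given by $\mathrm{ord}(\iota)=1$ and $\mathrm{ord}(\alpha\to\beta)=\max(1+\mathrm{ord}(\alpha),\mathrm{ord}(\beta))$. First-order function symbols have order at most 2. A *binder*, of type $(\iota\to\iota)\to\iota$, has order 3.

A pair is *plain* if its predicate constants take only arguments of type $\iota$, and its quantified variables and remaining non-logical constants have individual types. We call the latter *function constants*. A *Horn pair* is a plain pair whose clauses and goal have the forms
$$\forall\vec x\,(A_1\wedge\dots\wedge A_m\supset A),\qquad \exists\vec x\,(A_1\wedge\dots\wedge A_m),$$
with $A$ and the $A_i$ atomic. A clause with $m=0$ is a fact $\forall\vec x\,A$.

### 2.2 Uniform Algebras

We recall Definitions 3.2, 3.4 and 3.5 of [1]. At each level $i$, a uniform algebra has carriers $D_{i,\alpha}$ forming an extensional model of the typed λ-calculus. Its program carrier has a preorder $\sqsubseteq$. Conjunction of programs has an identity and is commutative up to this preorder, and
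$$p\sqsubseteq p\wedge q,\qquad f\,d\sqsubseteq\Pi f .$$
A valuation $I_i$ maps pairs of interpreted programs and goals to a distributive lattice $\Omega$. Omitting the level, it satisfies the following conditions, where $r$ ranges over rigid atoms.

- **(V1)** $I(r,r)=\top$.
- **(V2)** $I(p,-)$ preserves $\top,\wedge,\vee$, and sends $\exists$ and $\forall$ to the join and meet over the relevant carrier.
- **(V3)** $I(p,q\supset g)=I(p\wedge q,g)$.
- **(V4)** If $p\sqsubseteq p'$ then $I(p,g)\le I(p',g)$.
- **(V5)** If $(g\supset r)\sqsubseteq p$ then $I(p,g)\le I(p,r)$.

There are also injections between logical types, and injections between levels that commute with application and do not decrease the valuation.

Write $[\![\,\cdot\,]\!]$ for the interpretation of terms. If $p\sqsupseteq[\![P]\!]$, then every semantic instance of a clause of $P$ lies below $p$. By (V1), (V4) and (V5), under every assignment,
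$$
\begin{aligned}
I(p,[\![G]\!])&\le I(p,[\![A]\!]) &&\text{if }\ \forall\vec x\,(G\supset A)\in P,\\
I(p,[\![A]\!])&=\top &&\text{if }\ \forall\vec x\,A\in P.
\end{aligned}\tag{$*$}
$$

**Definition 2.1.** A uniform algebra is *finite* if all its carriers of level 0 are finite. Its *size* is $|D_{0,\iota}|$. It is a *countermodel* to $(P,G)$ if $I_0([\![P]\!],[\![G]\!])\ne\top$. A pair is *finitely valid* if it has no finite countermodel.

**Lemma 2.2.** *The pairs with no countermodel of size at most $n$ are recursively enumerable, uniformly in $n$. The finitely valid HOHH pairs form a $\Pi^0_2$ set.*

*Proof.* Uniform algebras are the models of a recursive first-order theory. Take predicates for the carriers and for $\Omega$, and symbols for the operations and relations. For each λ-term, add a function symbol giving its value in terms of the values of its free variables. All the requirements are then first-order, including the statements that a value is a least upper or greatest lower bound.

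The conditions $I_0([\![P]\!],[\![G]\!])=\top$ and $|D_{0,\iota}|\le n$ are sentences, so the first claim follows from Gödel's completeness theorem. By extensionality, an algebra is finite exactly when some $n$ bounds its finitely many base carriers of level 0. For fixed $n$ this is again a sentence. Quantifying over $n$ gives the second claim. ∎

### 2.3 Henkin Structures

A *Henkin structure* is an extensional model $(H_\alpha)$ of the λ-calculus over the individual types, with $H_\iota\neq\varnothing$, together with values for the function constants and relations on $H_\iota$ for the predicates. Plain formulas are evaluated in it classically. The structure is *full* if each $H_{\alpha\to\beta}$ contains all functions.

**Lemma 2.3 (Transfer).** *Let $n$ be finite.*

1. *If a Horn pair $(P,G)$ has a countermodel of size $n$, then some Henkin structure with $n$ individuals satisfies $P$ and not $G$.*
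2. *If $(P,G)$ is plain, and some Henkin structure with $n$ individuals satisfies $P$ and not $G$, then the pair has a finite countermodel of size $n$. It can be chosen identical at all levels, with $\Omega=\{0,1\}$.*

*Proof.* For (1), keep the carriers of level 0 and individual type. Let a predicate $q$ hold of $\vec a$ when $I_0([\![P]\!],q\,\vec a)=\top$. The clauses are true by $(*)$. If $G$ were true, (V2) would give it the value $\top$. Part (2) is proved in Appendix A.1. ∎

**Lemma 2.4 (Closed instances).** *Let $(P,G)$ be a Horn pair over a set $\mathcal S$ of function constants containing one of type $\iota$. Consider a full structure over a finite set $A$ such that:*

- *each constant of $\mathcal S$ has order at most 2, or is a binder whose value at $\varphi$ depends only on the restriction of $\varphi$ to values of closed $\mathcal S$-terms;*
- *all instances of clauses of $P$ by closed $\mathcal S$-terms are true, and all such instances of the matrix of $G$ are false.*

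*Then some Henkin structure with at most $|A|$ individuals satisfies $P$ and not $G$.*

*Proof.* We take the usual extensional collapse [13, Chapter 8]. On closed terms, let $M\approx_\iota N$ mean that $M$ and $N$ have the same value. Let $M\approx_{\alpha\to\beta}N$ mean that $MU\approx_\beta NV$ whenever $U\approx_\alpha V$. This is a logical partial equivalence relation.

By the first hypothesis every constant is related to itself. By the fundamental lemma of logical relations, so is every closed term. The quotient is therefore a Henkin structure in which every element is the value of a closed term. Its individuals form a subset of $A$, to which we restrict the relations. The second hypothesis now gives the conclusion. ∎

## 3 Certificates

### 3.1 What a Finite Algebra Can Check

A finite algebra cannot compare two arbitrarily long words, so an equation between words usually acquires spurious solutions in it. We avoid such comparisons by labelling each position of a word with its own bound variable. The difficulty is to force a correct labelling by equations, in such a way that *every* incorrect labelling is visible in a finite algebra. Our equation moves the first error by one step, and the algebra records the parity of its position.

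Fix the signature $\mathcal S_0$ consisting of the *digits* $0,1,2,3$ and $\mathsf{nil}$, all of type $\iota$, and two binary symbols, written $u\cdot v$ and $\langle u,v\rangle$. The dot associates to the right. For a word $w=w_1\dots w_k$ of terms, $w\cdot r$ means $w_1\cdot\ldots\cdot w_k\cdot r$.

Closed normal $\mathcal S_0$-terms of type $\iota$ are first-order, and we call them *ground*. A set of ground terms is *recognizable* if membership depends only on the value in some finite $\mathcal S_0$-algebra, that is, on the state reached by a deterministic bottom-up tree automaton [3].

### 3.2 Tiles

Let $\Gamma$ be a finite string rewriting system whose alphabet $V$ contains distinct letters $a$ and $S$. Put
$$W(\Gamma)=\{n: S\Rightarrow^*_\Gamma a^n\}.$$
Since type-0 grammars generate all recursively enumerable languages, every recursively enumerable set of numbers has this form, effectively in an index. Hence "$W(\Gamma)$ is nonempty" is $\Sigma^0_1$-complete, and "$W(\Gamma)$ is infinite" is $\Pi^0_2$-complete [16]. Completeness always refers to many-one reductions.

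Take a new letter $\#$. A *tile* $T$ has an upper word $u_T$, a lower word $v_T$, and a transition between the states $0,1,2,3$.

| Tile | $u_T$ | $v_T$ | Transition |
|---|---|---|---|
| opening | $\varepsilon$ | $\varepsilon$ | $0\to1$ |
| counting | $a$ | $\varepsilon$ | $1\to1$ |
| separating | $\#$ | $\varepsilon$ | $1\to2$ |
| one for each $x\in V\cup\{\#\}$ | $x$ | $x$ | $2\to2$ |
| one for each rule $l\Rightarrow r$ | $l$ | $r$ | $2\to2$ |
| closing | $\varepsilon$ | $\#S$ | $2\to3$ |

A *match* is a sequence of tiles that forms a path from 0 to 3 and whose upper and lower words have the same concatenation. Its *weight* is its number of counting tiles.

**Lemma 3.1.** *The weights of matches are exactly the members of $W(\Gamma)$.*

*Proof.* A path of weight $n$ has upper and lower words
$$a^n\#\alpha_0\#\cdots\#\alpha_k\qquad\text{and}\qquad \beta_0\#\cdots\#\beta_k\#S,$$
where $\alpha_j,\beta_j\in V^*$ and $\alpha_j\Rightarrow^*\beta_j$. These are equal exactly when $\beta_0=a^n$, $\beta_{j+1}=\alpha_j$ for $j<k$, and $\alpha_k=S$. In that case $S\Rightarrow^*a^n$. Conversely, each step of a derivation of $a^n$ is spelled by one rule tile and some copying tiles. Listing the steps in reverse order gives a match. ∎

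From now on, the letters are replaced by distinct binary words of a common positive length. This changes neither the matches nor their weights.

### 3.3 Terms that Describe Matches

Take variables $\nu_0,\nu_1$ of binder type and $z$ of type $\iota$. For each tile $T$, with $u_Tv_T=e_1\dots e_k$, take a variable $T$ with $k+1$ arguments of type $\iota$ and result type $\iota$. Its first $k$ arguments are its *side arguments*, and the $j$th of these *expects* the bit $e_j$. The first $|u_T|$ side arguments are *upper* and the others are *lower*.

Let $\tau$ be the type of $\lambda\nu_0\nu_1\vec Tz.\,z$. It has order 4. Every closed $\mathcal S_0$-term $X$ of type $\tau$ has a long normal form $\lambda\nu_0\nu_1\vec Tz.\,M$, whose *body* is generated by
$$M::=\nu_b(\lambda x.M)\ \mid\ T\,M\cdots M\ \mid\ z\ \mid\ x\ \mid\ f\,M\cdots M\qquad(f\in\mathcal S_0).$$
The variables $x$ have type $\iota$ and are called *names*. A name bound by $\nu_b$ has *colour* $b$.

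The *spine* of a body starts at its root. It passes from a binder to its body and from a tile to its last argument, and it stops at the first subterm of any other form.

**Definition 3.2.** The term $X$ is *well formed* if:

- its spine consists of binders for names $x_1,\dots,x_m$, in this order, then tiles forming a path from 0 to 3, and then $z$;
- every side argument is a name whose colour is the expected bit.

Reading the upper side arguments along the spine gives the *upper list* of $X$. The *lower list* is defined likewise. A well-formed $X$ is a *certificate* if both lists equal $x_m\dots x_1$.

The tiles of a certificate form a match, since both concatenations spell the colours of $x_m\dots x_1$. Conversely, every match gives a certificate, by introducing one name for each position of its common word. So the weights of certificates are exactly the members of $W(\Gamma)$.

### 3.4 Six Equations

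A *reading* $\theta$ assigns closed $\mathcal S_0$-terms to $\nu_0,\nu_1$ and the tiles. We abbreviate
$$X[\theta;r]=X\ \theta(\nu_0)\ \theta(\nu_1)\ \theta(\vec T)\ r .$$
In the following table, $T$ has transition $i\to j$ and expects $e_1,\dots,e_k$. The symbol $\pi$ ranges over the two permutations of $\{0,1\}$. For $\ell\in\{\mathrm{up},\mathrm{low}\}$, the word $\vec y^{\,\ell}$ is the upper or lower part of $\vec y=y_1\dots y_k$.

| Reading | $\nu_b$ | $T$ |
|---|---|---|
| $\theta_0$ | $\lambda F.\,F\,0$ | $\lambda\vec y\,r.\ r$ |
| $\sigma_\pi$ | $\lambda F.\ 0\cdot0\cdot F(\pi b)$ | $\lambda\vec y\,r.\ i\cdot y_1\cdot\pi e_1\cdots y_k\cdot\pi e_k\cdot j\cdot r$ |
| $\sigma'_\pi$ | $\lambda F.\ 0\cdot0\cdot F(\pi b)$ | $\lambda\vec y\,r.\ \pi e_1\cdot\pi e_1\cdots\pi e_k\cdot\pi e_k\cdot j\cdot j\cdot r$ |
| $\gamma_\ell$ | $\lambda F.\,\langle F\,0,F\,1\rangle$ | $\lambda\vec y\,r.\ \vec y^{\,\ell}\cdot r$ |

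The reading $\gamma'_\ell$ agrees with $\gamma_\ell$, except that it sends the opening tile to $\lambda r.\langle0\cdot r,1\cdot r\rangle$. Consider the equations
$$X[\theta_0;d]=d\qquad(d=0,1),\tag{spine}$$
$$0\cdot X[\sigma_\pi;3\cdot\mathsf{nil}]=0\cdot0\cdot X[\sigma'_\pi;\mathsf{nil}]\qquad(\text{both }\pi),\tag{sort}$$
$$\big\langle X[\gamma_\ell;0\cdot\mathsf{nil}],\,X[\gamma_\ell;1\cdot\mathsf{nil}]\big\rangle=X[\gamma'_\ell;\mathsf{nil}]\qquad(\text{both }\ell).\tag{shift}$$
Number them $s_1=t_1,\dots,s_6=t_6$.

### 3.5 One Algebra for All Rewriting Systems

We use four sets of ground terms as *tests*. The first three are $\{0\}$, $\{1\}$ and
$$\mathrm{Dbl}=\{w\cdot\mathsf{nil}: w\in(00+11+22+33)^*\}.$$

To define the fourth, let $\mathrm{left}(t)$ be the term reached from $t$ by taking left components of $\langle\,,\rangle$ as long as possible. Define $\mathrm{right}(t)$ similarly. Call $\langle u,v\rangle$ *faulty* if
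$$\mathrm{left}(v)\notin 0^*10^*\cdot\mathsf{nil}\qquad\text{or}\qquad\mathrm{right}(v)\notin1^*0^*\cdot\mathsf{nil}.$$
A term belongs to $\mathrm{Odd}$ if, on descending from its root through left components of $\langle\,,\rangle$, one meets a faulty subterm, and the first such subterm has odd depth.

**Lemma 3.3.** *There is a finite $\mathcal S_0$-algebra $A_0$, independent of $\Gamma$, with the following property. If ground terms $u_1\cdot\ldots\cdot u_6\cdot u$ and $v_1\cdot\ldots\cdot v_6\cdot v$ have the same value in $A_0$, then for each $j\le6$ the terms $u_j$ and $v_j$ belong to the same tests.*

*Proof.* Singletons and regular sets of lists of digits are recognizable. For $\mathrm{Odd}$, an automaton stores the following data about a term $t$:

- the states reached on $t$ by automata for $0^*10^*\cdot\mathsf{nil}$ and $1^*0^*\cdot\mathsf{nil}$;
- whether $\mathrm{left}(t)$ is in the first set, and whether $\mathrm{right}(t)$ is in the second;
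- the parity of the depth of the first faulty subterm on the leftward descent, or the fact that there is none.

These data are computed from those of the immediate subterms, so $\mathrm{Odd}$ is recognizable.

For each test $L$ and each $j\le6$, the set of terms $u_1\cdot\ldots\cdot u_6\cdot u$ with $u_j\in L$ is then recognizable. Let $A_0$ be the product of algebras recognizing these 24 sets. ∎

We fix $A_0$ and put $c=|A_0|$.

**Theorem 3.4.** *For a closed $\mathcal S_0$-term $X$ of type $\tau$, the following are equivalent.*

1. *$X$ is a certificate.*
2. *$s_j=_{\beta\eta}t_j$ for $j=1,\dots,6$.*
3. *For some ground $u,v$, the terms $s_1\cdot\ldots\cdot s_6\cdot u$ and $t_1\cdot\ldots\cdot t_6\cdot v$ have the same value in $A_0$.*

*Proof.* For a word $y$ over names $x_1,\dots,x_m$, let $\mathrm{Tree}(x_1\dots x_m;y)$ be the complete binary $\langle\,,\rangle$-tree of depth $m$ that has $y[\vec d/\vec x]\cdot\mathsf{nil}$ at address $\vec d\in\{0,1\}^m$.

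Suppose $X$ is well formed, and let $y$ be its upper or lower list. The opening tile occurs exactly once, immediately after the binders. Hence the two sides of the corresponding equation (shift) are
$$\mathrm{Tree}(x_0x_1\dots x_m;\ y\,x_0)\qquad\text{and}\qquad\mathrm{Tree}(x_1\dots x_mx_{m+1};\ x_{m+1}\,y),\tag{$\dagger$}$$
where $x_0$ and $x_{m+1}$ are new names.

Assume (1). The equations (spine) hold because the spine ends in $z$. In (sort), a side argument expecting $e$ evaluates to $\pi e$, and consecutive transitions agree. Both sides therefore consist of $2m+2$ zeros, followed, for each tile, by its doubled permuted bits and its doubled target state. Finally, if $y=x_m\dots x_1$, then both trees in $(\dagger)$ carry at each leaf the reverse of its address. This proves (2).

Clearly (2) implies (3). Assume (3). By Lemma 3.3, the two sides of each equation belong to the same tests. We use the equations in turn.

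*spine:* The term $X[\theta_0;d]$ is the reading of the subterm at which the spine stops, with $0$ for each name and $d$ for $z$. By the singleton tests it equals $d$, for $d=0$ and for $d=1$. If that subterm were a name or were headed by a constant, its reading would have the same head in both cases. So the spine ends in $z$.

*sort:* Since the spine ends in $z$ and $\sigma'_\pi$ discards side arguments, the right side is in $\mathrm{Dbl}$. Hence so is the left side.

Regard binders as transitions $0\to0$. The list on the left begins with $0$ and ends with $3$. In between, each spine symbol contributes its source state, then the reading of each side argument followed by the corresponding $\pi e$, and then its target state. Pairing consecutive entries shows that the spine is a path from 0 to 3. No tile enters state 0, so all binders precede all tiles.

The pairing also shows that a side argument expecting $e$ reads as the digit $\pi e$, for both choices of $\pi$. An argument headed by a binder, a tile, $z$ or a binary constant does not read as a digit. A nullary constant has the same reading for both $\pi$. So the argument is a name, and its colour is $e$. Thus $X$ is well formed.

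*shift:* Let $y$ be the upper or lower list. Say that $x_i$ is *in place* in $y$ if it occurs exactly once, and all occurrences of names of index at least $i$ precede all occurrences of names of smaller index. All names are in place exactly when $y=x_m\dots x_1$.

In $\mathrm{Tree}(x_1\dots x_m;y)$, faultiness of the subterm at address $0^{i-1}$ is determined by the leaves at
$$0^{i-1}10^{m-i}\qquad\text{and}\qquad0^{i-1}1^{m-i+1}.$$
The first leaf is in $0^*10^*\cdot\mathsf{nil}$ exactly when $x_i$ occurs once. The second is in $1^*0^*\cdot\mathsf{nil}$ exactly when the precedence condition holds. So this subterm is faulty exactly when $x_i$ is not in place.

Now apply this observation to the trees in $(\dagger)$. The name $x_0$ is in place in $y\,x_0$, and $x_{m+1}$ is in place in $x_{m+1}\,y$. Neither addition changes the status of $x_1,\dots,x_m$. Suppose some $x_i$ is not in place in $y$, and take $i$ least. Then the first faulty subterm has depth $i$ in the first tree and depth $i-1$ in the second. Exactly one of the trees belongs to $\mathrm{Odd}$, a contradiction.

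Both lists therefore equal $x_m\dots x_1$, and $X$ is a certificate. ∎

## 4 Incompleteness

We now add an equation that compares the weight of a certificate with the size of the model. Let the reading $\kappa$ agree with $\theta_0$, except that it sends the counting tile to $\lambda\vec y\,r.\,1\cdot r$. With a new variable $Y$ of type $\iota$, put
$$s=s_1\cdot\ldots\cdot s_6\cdot X[\kappa;\mathsf{nil}],\qquad t=t_1\cdot\ldots\cdot t_6\cdot1\cdot X[\kappa;Y].$$
If $X$ is a certificate of weight $n$, the parts following the first six entries are
$$1^n\cdot\mathsf{nil}\qquad\text{and}\qquad1^{n+1}\cdot Y.\tag{$\ddagger$}$$
A *closed solution* in an $\mathcal S_0$-algebra is a choice of closed $\mathcal S_0$-terms for $X$ and $Y$ that gives $s$ and $t$ the same value.

**Lemma 4.1.**

1. *If $n\in W(\Gamma)$, there is a closed solution in every $\mathcal S_0$-algebra with at most $n+1$ elements.*
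2. *If all members of $W(\Gamma)$ are less than $K$, there is an $\mathcal S_0$-algebra $A$ with no closed solution and at most $c(K+7)$ elements, each the value of a ground term.*

*Proof.* For (1), let $X$ be a certificate of weight $n$, and let $a_j$ be the value of $1^j\cdot\mathsf{nil}$. There are $i<j\le n+1$ with $a_i=a_j$. Put $d=j-i$. Since $i\le n$, we have $a_n=a_{n+d}$. With $Y=1^{d-1}\cdot\mathsf{nil}$, the terms in $(\ddagger)$ have the same value. The first six entries agree by Theorem 3.4.

For (2), evaluate ground terms in $\{0,\dots,K+6\}$ by
$$\mathrm{len}(u\cdot v)=\min(K+6,\,1+\mathrm{len}(v)),$$
giving all other terms the value 0. In the product of this algebra with $A_0$, let $A$ be the subalgebra of values of ground terms. In a closed solution, $X$ would be a certificate by Theorem 3.4, of some weight $n<K$. But then $\mathrm{len}(s)=n+6$ and $\mathrm{len}(t)\ge n+7$. ∎

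**Theorem 4.2.** *Let $P_0=\{\forall x.\,\mathsf{eq}\,x\,x\}$ and $G_\Gamma=\exists X\,\exists Y.\ \mathsf{eq}\ s\ t$.*

1. *The goal $G_\Gamma$ has no successful resolution from $P_0$.*
2. *If $W(\Gamma)$ is infinite, then $(P_0,G_\Gamma)$ has no countermodel with finitely many individuals.*
3. *If $W(\Gamma)$ is finite, and $K$ is the least natural number exceeding all its members, then the pair has a finite countermodel. The least size $\mu$ of a countermodel satisfies*
$$K<\mu\le c\,(K+7).$$

*Proof.* A successful resolution would supply a $\beta\eta$-unifier of $s$ and $t$. In it, replace each free variable and each constant outside $\mathcal S_0$ whose result type is $\iota$ by the constant function with value $\mathsf{nil}$. This gives a unifier consisting of closed $\mathcal S_0$-terms. By Theorem 3.4, $X$ is then a certificate. The terms in $(\ddagger)$ are distinct, which proves (1).

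The individuals of a Henkin structure form an $\mathcal S_0$-algebra, and $\mathsf{eq}$ is reflexive if the structure satisfies $P_0$. By Lemmas 2.3(1) and 4.1(1), each $n\in W(\Gamma)$ therefore excludes countermodels of size at most $n+1$. This gives (2) and the lower bound in (3).

For the upper bound, take the algebra $A$ of Lemma 4.1(2) and interpret $\mathsf{eq}$ as equality. Now apply Lemmas 2.4 and 2.3(2). ∎

**Corollary 4.3 (Finite validity).** *The finitely valid HOHH pairs form a $\Pi^0_2$-complete set, and the pairs with a finite countermodel form a $\Sigma^0_2$-complete set. No function computable from the halting problem bounds the size of a least finite countermodel in terms of the length of the pair. These statements hold already for the pairs $(P_0,G_\Gamma)$.*

*Proof.* The goal $G_\Gamma$ is computable from $\Gamma$, so the completeness statements follow from Lemma 2.2 and Theorem 4.2.

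Suppose $f$ were such a bound, and let $N$ be the length of $(P_0,G_\Gamma)$. By Theorem 4.2(3), $W(\Gamma)$ would be infinite exactly when it had a member at least $f(N)$. This condition is decidable from the halting problem, whereas a $\Pi^0_2$-complete set is not. ∎

The lower bound does not depend on the details of Definition 2.1. Theorem 4.2(2) assumes only that there are finitely many individuals, while the countermodels constructed are two-valued and finite at every type and level.

**Corollary 4.4 (Bounded size).** *For every fixed $n\ge c$, truth in all uniform algebras of size at most $n$ is $\Sigma^0_1$-complete.*

*Proof.* Membership follows from Lemma 2.2. For hardness, use $P_0$ with the goal
$$\exists X.\ \mathsf{eq}\ (s_1\cdot\ldots\cdot s_6\cdot\mathsf{nil})\ (t_1\cdot\ldots\cdot t_6\cdot\mathsf{nil}).$$
If $W(\Gamma)$ is nonempty, a certificate makes the pair true in every uniform algebra. If it is empty, Theorem 3.4 and Lemmas 2.4 and 2.3(2) give a countermodel of size at most $c$. ∎

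There is also a consequence for the pure λ-calculus.

**Corollary 4.5.** *The following problem is $\Pi^0_2$-complete. Given closed constant-free terms $L,R$ of a type $\alpha\to\beta\to\gamma$ built from $\iota$, decide whether for every nonempty finite set $Q$ there are closed constant-free $U,V$ such that $LUV$ and $RUV$ are equal in the full hierarchy over $Q$.*

*Proof.* The statement has $\Pi^0_2$ form. For hardness, regard the constants of $\mathcal S_0$ as variables $\vec f$. Let
$$L=\lambda UV\vec f.\ s[U\vec f/X,\,V\vec f/Y],$$
and define $R$ from $t$ in the same way. Suitable $U,V$ exist for $Q$ exactly when there is a closed solution in the product of all $\mathcal S_0$-algebras on $Q$. By Lemma 4.1, this holds for every $Q$ exactly when $W(\Gamma)$ is infinite. ∎

Profinite λ-terms [7] form the inverse limit of the finite sets of definable elements of these hierarchies. By compactness, the problem in Corollary 4.5 is that of solving $LUV=RUV$ in profinite λ-terms.

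## 5 Some other fragments

### 5.1 Second-Order Programs with Binders

The fourth-order unknown serves only to compute readings. A recursive program can do this instead.

Regard $\nu_0,\nu_1$, the tiles and $z$ as constants, and add them to $\mathcal S_0$. The closed long normal terms of type $\iota$ are now exactly the bodies $M$. Write $M[\theta;r]$ for $(\lambda\nu_0\nu_1\vec Tz.M)[\theta;r]$.

Let $\Theta$ be the finite set of readings used in $s$ and $t$, each extended by the identity on $\mathcal S_0$. For every $\theta\in\Theta$ we have
$$\theta(\nu_b)=\lambda F.\,C_{\theta,b}\,(F\,0)\,(F\,1)$$
for a closed $\mathcal S_0$-term $C_{\theta,b}$ of type $\iota\to\iota\to\iota$.

The program $P_\Gamma$ consists of $P_0$ and the universal closures of the following formulas. Here $\theta\in\Theta$, $b\in\{0,1\}$, and $f$ is a tile or a member of $\mathcal S_0$, of arity $k\ge0$.
$$
\begin{aligned}
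&\mathsf{ev}_\theta\ z\ y\ y\\
&\textstyle\bigwedge_{i=1}^{k}\mathsf{ev}_\theta\ x_i\ y\ w_i\ \supset\ \mathsf{ev}_\theta\ (f\,\vec x)\ y\ (\theta(f)\,\vec w)\\
&\mathsf{ev}_\theta\ (F\,0)\ y\ w_0\ \wedge\ \mathsf{ev}_\theta\ (F\,1)\ y\ w_1\ \supset\ \mathsf{ev}_\theta\ (\nu_bF)\ y\ (C_{\theta,b}\,w_0\,w_1).
\end{aligned}
$$
List the occurrences of $X$ in $s$ and $t$ as $X[\theta_j;r_j]$. Replace them by new variables $w_j$ to obtain $\tilde s$ and $\tilde t$, and put
$$H_\Gamma=\exists x\,\exists Y\,\exists\vec w.\ \Big(\textstyle\bigwedge_j\mathsf{ev}_{\theta_j}\,x\ r_j\ w_j\Big)\wedge\mathsf{eq}\ \tilde s\ \tilde t .$$
The variables of this Horn pair have order at most 2, and its function constants have order at most 3.

**Theorem 5.1.** *The pair $(P_\Gamma,H_\Gamma)$ is finitely valid if and only if $W(\Gamma)$ is infinite.*

*Proof.* By induction on the size of a closed body $M$, every Henkin structure satisfying $P_\Gamma$ satisfies
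$$\forall y.\ \mathsf{ev}_\theta\ M\ y\ M[\theta;y].\tag{E}$$
For $M=\nu_b(\lambda x.N)$, the induction hypothesis is applied to $N[0/x]$ and $N[1/x]$. The other cases are immediate from the clauses. If $W(\Gamma)$ is infinite, finite validity follows from (E) and Lemmas 4.1(1) and 2.3(1).

Suppose $W(\Gamma)$ is finite. Take $A$ from Lemma 4.1(2), and let $B$ be the finite set of functions $\Theta\times A\to A$. In the full hierarchy over $B$, put
$$
\begin{aligned}
z^B(\theta,a)&=a,\\
f^B(u_1,\dots,u_k)(\theta,a)&=\theta(f)^A\big(u_1(\theta,a),\dots,u_k(\theta,a)\big),\\
\nu_b^B(\varphi)(\theta,a)&=C_{\theta,b}^A\big(\varphi(0^B)(\theta,a),\ \varphi(1^B)(\theta,a)\big).
\end{aligned}
$$
The symbols of $\mathcal S_0$ act coordinatewise. So any fixed coordinate projection $h:B\to A$ is an $\mathcal S_0$-homomorphism. Let $\mathsf{eq}\,u\,w$ mean $h(u)=h(w)$, and let $\mathsf{ev}_\theta\,u\,y\,w$ mean $u(\theta,h(y))=h(w)$. The three displayed definitions make the three kinds of $\mathsf{ev}$-clause true.

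Suppose a closed instance of the matrix of $H_\Gamma$ were true, with $x$ replaced by $M$. The first two arguments of $\mathsf{ev}_\theta$ determine the image under $h$ of the third. By (E), $w_j$ and $M[\theta_j;r_j]$ therefore have the same image. Choose a ground term whose value in $A$ is $h(Y)$. Together with $\lambda\nu_0\nu_1\vec Tz.M$, it is a closed solution in $A$, which is impossible.

Lemmas 2.4 and 2.3(2) now give a finite countermodel. ∎

### 5.2 Patterns

Obtain $P'_\Gamma$ from $P_\Gamma$ by replacing each premise $\mathsf{ev}_\theta\,(F\,d)\,y\,w_d$, for $d=0,1$, with
$$\forall x.\ \big(\mathsf{ev}_\theta\ x\ y\ d\ \supset\ \mathsf{ev}_\theta\ (F\,x)\ y\ w_d\big).$$
This is the usual λProlog idiom for descending under a binder. The variable $F$ is now applied only to a universal variable bound within its scope, so the pair lies in the pattern fragment $L_\lambda$ of [11].

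**Theorem 5.2.** *Finite validity is $\Pi^0_2$-complete for plain $L_\lambda$ pairs whose variables have order at most 2 and whose function constants have order at most 3.*

*Proof.* By Lemma 2.2, it suffices to extend Theorem 5.1 to $(P'_\Gamma,H_\Gamma)$.

Since $\mathsf{ev}_\theta\,d\,y\,d$ is a fact of $P_\Gamma$, each new premise implies the old one in any Henkin structure satisfying $P_\Gamma$. Such a structure therefore satisfies $P'_\Gamma$. If $W(\Gamma)$ is finite, Lemma 2.3(2) applies to the structure obtained in the previous proof and gives a finite countermodel.

For the converse, work in an arbitrary uniform algebra. Let $M$ be a body with free names among $x_1,\dots,x_m$, and let $\vec d\in\{0,1\}^m$. We claim that, for every assignment and every $p\sqsupseteq[\![P'_\Gamma]\!]$,
$$I(p,[\![\mathsf{ev}_\theta\,x_i\,y\,d_i]\!])=\top\ \text{ for all }i\quad\Longrightarrow\quad I\big(p,[\![\mathsf{ev}_\theta\ M\ y\ (M[\vec d/\vec x])[\theta;y]]\!]\big)=\top.$$
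The proof is by induction on $M$.

*names:* This is the hypothesis.

*$z$, tiles and $\mathcal S_0$:* Use the induction hypothesis, (V2) and $(*)$.

*binders:* Let $M=\nu_b(\lambda x.N)$. Fix a bit $d$ and any value for $x$, and put $r=[\![\mathsf{ev}_\theta\,x\,y\,d]\!]$. The program $p\wedge r$ lies above both $p$ and $r$. By (V1) and (V4), it satisfies the hypothesis for $\vec x,x$ and $\vec d,d$, so the induction hypothesis applies to $N$. By (V3) and (V2), both new premises then have value $\top$ at $p$, with $w_d=(N[\vec d/\vec x,d/x])[\theta;y]$. Now apply $(*)$.

Taking $m=0$ gives the analogue of (E). If the algebra is finite and $W(\Gamma)$ is infinite, Lemma 4.1(1) supplies witnesses that give $H_\Gamma$ the value $\top$. ∎

### 5.3 The Threshold for Horn Programs

**Theorem 5.3.** *Fix $k\ge2$ and $l\ge1$. Consider Horn pairs whose function constants have order at most $k$ and whose quantified variables have order at most $l$. Finite validity is $\Pi^0_1$-complete if $l=1$, or if $k=2$ and $l\le3$. In all other cases it is $\Pi^0_2$-complete.*

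*Proof.* Lemma 2.2 and Theorems 4.2 and 5.1 cover the cases $l\ge4$ and the cases $k\ge3$, $l\ge2$. The classical $\Pi^0_1$ lower bound for $k=2$, $l=1$ is recalled in Appendix A.2.

By Lemma 2.3, it remains to semi-decide, in the two remaining cases, whether some Henkin structure with finitely many individuals satisfies $P$ and not $G$.

*Case $l=1$:* Let $H$ be such a structure. By Friedman's lemma [5], the logical relation between the full hierarchy over $H_\iota$ and $H$ that is the identity at $\iota$ is a partial surjection at every type. Interpret each function constant in the full hierarchy by a preimage of its value in $H$.

Terms of type $\iota$ whose free variables have type $\iota$ keep their values, by the fundamental lemma. So a full structure satisfies $P$ and not $G$. Finite full structures for the constants of the pair can be enumerated and checked.

*Case $k=2$, $l\le3$:* Add a constant of type $\iota$ if the pair has none. By Lemma 2.4, the required structure exists exactly when some finite first-order structure $A$ makes all closed instances of the clauses true and all closed instances of the matrix of $G$ false.

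We show that this condition on $A$ is decidable. The truth of an instance depends only on the values of the substituted terms in the full hierarchy $(A_\alpha)$. A closed long normal term of a type $\alpha_1\to\dots\to\alpha_m\to\iota$ of order at most 3 is $\lambda\vec f.N$, where $N$ is a first-order term in the constants and $\vec f$. The values of such terms form the least set of functions
$$A_{\alpha_1}\times\dots\times A_{\alpha_m}\to A$$
closed under pointwise application of each constant and each $f_i$. This is a closure under finitely many computable operations inside a finite set, so it can be computed. ∎

In particular, over a first-order signature the fourth-order unknown in Corollary 4.3 cannot be replaced by unknowns of order three.

## A Appendix

### A.1 From Henkin Structures to Uniform Algebras

We prove Lemma 2.3(2). The point is to add the logical types to a Henkin structure $H$ without creating new elements of individual type.

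Call a type *logical* if its final result type is a logical base type. For any other type $\alpha$, define an individual type $\alpha^-$ by $\iota^-=\iota$ and
$$(\alpha\to\beta)^-=\begin{cases}\beta^-&\text{if $\alpha$ is logical,}\\ \alpha^-\to\beta^-&\text{otherwise.}\end{cases}$$

For non-logical $\alpha$, put $D_\alpha=H_{\alpha^-}$. Applying an element of such a carrier to an argument of logical type returns that element unchanged. Other applications of such elements are computed in $H$. Give each logical base type the carrier $\{0,1\}$. For logical $\beta$, let $D_{\alpha\to\beta}$ consist of all functions $D_\alpha\to D_\beta$. The carriers are finite and nonempty, and the structure is extensional.

Interpret the connectives classically and the quantifiers by maximum and minimum. Interpret predicates by their characteristic functions, function constants as in $H$, and unused constants arbitrarily.

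To interpret a term of non-logical type, delete its arguments of logical type and its abstractions over variables of logical type. Then replace each remaining type $\alpha$ by $\alpha^-$ and evaluate in $H$. This satisfies the clauses for application and abstraction, since the deleted parts are exactly those that application ignores. Terms of logical type are interpreted recursively by the same clauses. Their abstractions exist because the relevant function spaces are full.

Use this structure at every level, with identities for all injections. Put
$$\Omega=\{0,1\},\qquad p\sqsubseteq q\iff q\le p,\qquad I(p,g)=\max(1-p,\,g).$$
Conjunction is commutative with identity 1, and both $p\sqsubseteq p\wedge q$ and $f\,d\sqsubseteq\Pi f$ hold. Conditions (V1)–(V5) are laws of classical implication over nonempty domains. Individual types have kept their carriers, so plain formulas have their truth values in $H$. Hence $I([\![P]\!],[\![G]\!])=I(1,0)=0$. ∎

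### A.2 The First-Order Lower Bound

Take a deterministic two-counter machine started with empty counters. Use numerals built from $0$ and a unary symbol $\mathsf s$, and a predicate $c_q(t,x,y)$ for each state $q$.

The program has the fact $c_{q_0}(0,0,0)$ and one clause for each transition. Each such clause advances $t$ to $\mathsf s\,t$, and tests counters by the patterns $0$ and $\mathsf s\,x$. Add the clauses
$$c_q(t,x,y)\supset\mathsf{run}\,t,\qquad\mathsf{lt}\,x\,(\mathsf s\,x),\qquad\mathsf{lt}\,x\,y\supset\mathsf{lt}\,x\,(\mathsf s\,y),$$
and take the goal $\exists t.\,\mathsf{run}\,t\wedge\mathsf{lt}\,t\,t$.

If the machine never halts, every numeral satisfies $\mathsf{run}$ in any model of the program. In a finite model two distinct numerals have the same value, so the goal is true.

If the machine halts after $K$ steps, use the domain $\{0,\dots,K+1\}$, with $\mathsf s$ truncated at $K+1$. Let the $c_q$ describe the actual run, let $\mathsf{run}\,t$ mean $t\le K$, and let $\mathsf{lt}\,x\,y$ mean that $x<y$ or $y=K+1$. The program is true and the goal is false. By Lemma 2.3, non-halting reduces to finite validity. ∎
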